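# Converse Hölder Stability Theorems for Optimization Problems with Perturbed Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be a bounded convex set of dimension at least two in a normed space. Suppose that some continuous objective has a unique minimizer on each nonempty compact convex subset of $\Omega$, and that this minimizer is a Hölder function of the subset, of degree $1/p$. We prove that $p\ge2$ and that the same degree is achieved by a strongly convex objective of order $p$. For $p=2$, this objective is Lipschitz. For $p>2$, the set $\Omega$ carries Lipschitz strongly convex functions of every order greater than $p$, but possibly none of order $p$. We also show that if $\Omega$ carries a $\delta$-Hölder strongly quasiconvex function of order $\beta$, for which the known degree is $\delta/\beta$, then suitable objectives on $\Omega$ achieve every degree below $1/(\beta+1-\delta)$. This bound is sharp.

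**Keywords.** Constraint perturbation; Converse theorem; Hölder continuity; Strong convexity; Strong quasiconvexity.

**2020 Mathematics Subject Classification.** 49K40, 90C31, 52A41.

## 1. Introduction

A basic task in the stability theory of optimization and equilibrium problems is to estimate how far a solution moves when the constraint set is perturbed. Such estimates are usually of Hölder type. Already for metric projections in a Hilbert space, the degree with respect to the Pompeiu–Hausdorff distance is $1/2$; see [2].

The assumptions behind these estimates have been weakened several times. In [3, 4], scalar equilibrium problems were treated under strong convexity and Lipschitz continuity. Strong quasiconvexity of vector-valued maps was used in [5]. Anh, Dai, Duy, Linh and Tam [1] studied weak vector equilibrium problems by scalarization. They assumed that the objective is strongly quasiconvex of order $\beta$ and $\delta$-Hölder continuous on the convex hull $\Omega$ of the perturbed constraint sets. For monotone problems, they obtained the degree $\delta/\beta$ with respect to the constraint set.

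All these conditions are sufficient ones, and it is natural to ask where the sequence of relaxations ends. *Given $\Omega$, what is the best Hölder degree that any objective on $\Omega$ can have? Can weaker assumptions give a degree that Lipschitz strongly convex objectives cannot?* We answer these questions for optimization problems with continuous objectives and unique solutions. For a bounded convex set $\Omega$ of dimension at least two, we prove the following.

1. If some objective has degree $1/p$, then $p\ge2$, and some strongly convex objective of order $p$ has the same degree (Theorem 3.1).
2. The degree $1/2$ is possible if and only if $\Omega$ carries a Lipschitz strongly convex function of order $2$. For $p>2$, the degree $1/p$ yields such functions of every order greater than $p$, but not always of order $p$ (Theorem 3.2 and Example 3.2).
3. A $\delta$-Hölder strongly quasiconvex function of order $\beta$ yields Lipschitz strongly convex functions of every order greater than $\beta+1-\delta$, and this number is sharp (Theorem 3.3 and Examples 3.1 and 3.2). Hence, for $\delta<1$, another objective on the same set always has a degree better than $\delta/\beta$.

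There are two difficulties. A solution map is unchanged by increasing transformations of the objective, so it gives no quantitative information on the values of the objective. Moreover, $\Omega$ may have empty interior, as compact sets in infinite dimensions do. Bounded convex functions on such sets need not be locally Lipschitz.

The closest converse results known to us concern linear perturbations of the objective, where stability is characterized by uniform growth conditions [6, 7]. On the geometric side, uniformly convex functions on a Banach space are related to renormings of power type in [8]. Nam and Sharkansky [9] showed that the norm of a Banach space is strongly quasiconvex of order $2$ on bounded convex sets exactly when its modulus of convexity is at least quadratic. Uniformly convex and uniformly quasiconvex functions on general convex sets were studied by Grelier and Raja [10] in connection with super weak compactness. We are not aware of earlier work that derives strong convexity from stability under constraint perturbations. We borrow two standard devices: averaging functions attached to nested convex sets, as in renorming theory [11], and the Pasch–Hausdorff envelope [12].

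Section 2 fixes the setting. Section 3 contains the theorems, followed by examples showing their sharpness. Section 4 gives concluding remarks.

## 2. Preliminaries

Throughout, $X$ is a real normed space and **$\Omega\subset X$ is a bounded convex set that is not contained in a line**. It need not be closed. The family of its nonempty compact convex subsets is denoted by $\mathscr K(\Omega)$. We write $H$ for the Pompeiu–Hausdorff distance and, as in [1],
$$\rho(A,B):=\sup_{a\in A,\,b\in B}\|a-b\|.$$
A bar denotes the midpoint of an indexed pair, so that $\bar x=(x_1+x_2)/2$. We put $t_+:=\max\{t,0\}$.

Translations and dilations of $\Omega$ affect only the constants in the notions below. In the proofs of the lemmas and theorems, we therefore assume that $\operatorname{diam}\Omega=1$.

### 2.1. Statement of problems

For a continuous function $g:\Omega\to\mathbb R$ and $K\in\mathscr K(\Omega)$, consider the problem

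(OP) Find $x\in K$ such that $g(x)\le g(y)$ for all $y\in K$.

This is the equilibrium problem with $f(x,y)=g(y)-g(x)$. Its solution set $S(K)$ is nonempty.

**Definition 2.1.** Let $\kappa>0$. A function $g:\Omega\to\mathbb R$ is *$\kappa$-stable* if it is continuous and there is $M>0$ such that
$$\rho\big(S(K_1),S(K_2)\big)\le M\,H(K_1,K_2)^\kappa\quad\text{for all }K_1,K_2\in\mathscr K(\Omega).\tag{2.1}$$
The *optimal degree* $\kappa(\Omega)$ is the supremum of all $\kappa$ for which a $\kappa$-stable function on $\Omega$ exists, with $\sup\emptyset=0$.

Taking $K_1=K_2$ shows that (2.1) includes the uniqueness of solutions. For an $l.\alpha$-Hölder constraint map $\lambda\mapsto K(\lambda)\in\mathscr K(\Omega)$, it gives the parametric estimate
$$\rho\big(S(K(\lambda_1)),S(K(\lambda_2))\big)\le Ml^\kappa\|\lambda_1-\lambda_2\|^{\alpha\kappa}.$$
Conversely, this estimate for $K(\lambda)=(1-\lambda)K_1+\lambda K_2$, $\lambda\in[0,1]$, with $\alpha=1$ and $l=H(K_1,K_2)$, gives back (2.1).

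### 2.2. Convexity and related concepts

**Definition 2.2.** (See [1]) Let $g:\Omega\to\mathbb R$ and $h,\beta>0$. Each inequality below is required for all distinct $x_1,x_2\in\Omega$ and all $t\in(0,1)$, with $x=(1-t)x_1+tx_2$.

(a) $g$ is *strictly quasiconvex* if $g(x)<\max\{g(x_1),g(x_2)\}$.

(b) $g$ is *$h.\beta$-strongly quasiconvex* if $g(x)\le\max\{g(x_1),g(x_2)\}-ht(1-t)\|x_1-x_2\|^\beta$.

(c) $g$ is *$h.\beta$-strongly convex* if $g(x)\le(1-t)g(x_1)+tg(x_2)-ht(1-t)\|x_1-x_2\|^\beta$.

When the value of $h$ does not matter, we speak of strong (quasi)convexity *of order $\beta$*. The *midpoint gap* of a function $F$ is
$$J_F(x_1,x_2):=\tfrac12\big(F(x_1)+F(x_2)\big)-F(\bar x).$$
If $F$ is convex and $J_F(x_1,x_2)\ge c\|x_1-x_2\|^\beta$ for all $x_1,x_2$, then $F$ is $2c.\beta$-strongly convex. This follows by applying convexity on each half of $[x_1,x_2]$.

### 2.3. Hölder continuity and related concepts

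A function $g$ is *$m.\delta$-Hölder*, or simply $\delta$-Hölder, if $|g(x)-g(y)|\le m\|x-y\|^\delta$ for all $x,y\in\Omega$.

**Definition 2.3.** A pair $(\beta,\delta)$ with $\beta>0$ and $0<\delta\le1$ is *admissible* for $\Omega$ if some $\delta$-Hölder function on $\Omega$ is strongly quasiconvex of order $\beta$.

By [1, Lemmas 3.1 and 3.2], assumption (ii) of [1, Theorem 3.1] makes $(\beta,\delta)$ admissible for the convex hull of the constraint sets. Indeed, each scalarized function $\xi(f(x,\cdot,\mu))$ considered there has both properties.

## 3. Strong Convexity from Hölder Continuity of the Solution Maps

We need two lemmas. The first characterizes stable objectives by comparing nearly coincident segments.

**Lemma 3.1.** *Let $p\ge1$ and let $g:\Omega\to\mathbb R$ be continuous. The following are equivalent.*

(a) *$g$ is $1/p$-stable.*

(b) *For some $M$, inequality (2.1) holds with $\kappa=1/p$ whenever $K_1,K_2$ are segments.*

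(c) *$g$ is strictly quasiconvex, and there is $c\in(0,1)$ such that, for all $x_1,x_2,y_1,y_2\in\Omega$,*
$$\max_{i}\|x_i-y_i\|\le c\|y_1-y_2\|^p\ \Longrightarrow\ g(\bar x)\le\max\{g(y_1),g(y_2)\}.\tag{3.1}$$

*Proof.* Clearly (a) implies (b).

Assume (b). Then $g$ has exactly one minimizer on each segment. Suppose that $g(z)>r>\max\{g(x),g(y)\}$ for some $z\in[x,y]$. The closure of the component of $\{g>r\}\cap[x,y]$ containing $z$ is then a segment whose two endpoints are both minimizers, a contradiction. Thus $g$ is quasiconvex. Since it is not constant on any nondegenerate segment, it is strictly monotone on each side of its minimizer on every segment. Hence it is strictly quasiconvex.

Put $\vartheta=2^{-p}$ and choose $c_0\in(0,1/4]$ with $Mc_0^{1/p}\le\vartheta/4$. We claim that, for $a,b,w\in\Omega$ with $a\ne b$,
$$S([a,b])=\{a\},\quad\|w-b\|\le c_0\|b-a\|^p\quad\Longrightarrow\quad g(a)\le g(w).\tag{3.2}$$
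Given such a triple, set
$$a'=a+\frac{1/2-\vartheta}{1-\vartheta}(b-a),\qquad b'=(1-\vartheta)a'+\vartheta b=\frac{a+b}2,\qquad w'=(1-\vartheta)a'+\vartheta w.$$
Then $\|w'-b'\|=\vartheta\|w-b\|\le c_0\|b'-a\|^p$, so $(a,b',w')$ also satisfies the hypotheses of (3.2).

Since $g$ increases from $a$ to $b$, we have $S([a',b])=\{a'\}$. Also, $H([a',b],[a',w])\le\|w-b\|$ and
$$\|w-a'\|\ge\|b-a'\|-\|w-b\|\ge\tfrac14\|b-a\|.$$
By (b), the minimizer $z$ of $g$ on $[a',w]$ satisfies
$$\|z-a'\|\le Mc_0^{1/p}\|b-a\|\le\vartheta\|w-a'\|=\|w'-a'\|.$$
Therefore $w'\in[z,w]$, and so $g(w')\le g(w)$. Iterating the passage from $(a,b,w)$ to $(a,b',w')$ produces points $w_n\to a$ with $g(w_n)\le g(w)$. Continuity proves (3.2).

Now put $c=4^{-p}c_0$ and let $x_i,y_i$ satisfy the hypothesis of (3.1). We may assume $y_1\ne y_2$. For one index $i$, the point $\bar x$ lies between $x_i$ and the minimizer of $g$ on $[x_1,x_2]$. Then $S([\bar x,x_i])=\{\bar x\}$. Moreover, $\|x_i-\bar x\|\ge\|y_1-y_2\|/4$, whence $\|y_i-x_i\|\le c_0\|x_i-\bar x\|^p$. By (3.2), $g(\bar x)\le g(y_i)$. This proves (c).

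Finally, assume (c). Let $y_1\in S(K_1)$ and $y_2\in S(K_2)$ be distinct, say with $g(y_1)\le g(y_2)$. Suppose that $H(K_1,K_2)\le c\|y_1-y_2\|^p$. Choose $x_1\in K_2$ with $\|x_1-y_1\|\le H(K_1,K_2)$, and put $x_2=y_2$. Since $c\|y_1-y_2\|^p<\|y_1-y_2\|$, we have $x_1\ne y_2$. By (3.1), $\bar x$ is a second minimizer on $K_2$, contrary to strict quasiconvexity. Thus (a) holds with $M=c^{-1/p}$. $\square$

An $h.\beta$-strongly quasiconvex, $m.\delta$-Hölder function satisfies (3.1) with $p=\beta/\delta$ as soon as $mc^\delta\le h/4$. So Lemma 3.1 contains the degree $\delta/\beta$ of [1] for (OP). In particular, a Lipschitz strongly convex function of order $\beta$ is $1/\beta$-stable.

The second lemma represents pieces of the level sets as graphs of convex functions defined on all of $\Omega$.

**Lemma 3.2.** *Let $g:\Omega\to\mathbb R$ be continuous and strictly quasiconvex. After translating $\Omega$ and adding a constant to $g$, there are linearly independent vectors $u,v$ with $\pm2u,\pm2v\in\Omega$, and numbers $\eta\in(0,1/2]$ and $r_0>0$, with the following properties.*

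(a) *$\eta z-su\in\Omega$ for all $z\in\Omega$ and $|s|\le1$.*

(b) *For $|r|\le2r_0$, the formula*
$$\phi_r(z):=\min\{s\in[-1,1]\mid g(\eta z-su)\le r\}$$
*defines a convex function $\phi_r:\Omega\to(-1/2,1/2)$, and $g(\eta z-\phi_r(z)u)=r$.*

(c) *For $|r|\le 2r_0$ and $|s|\le1/2$, one has $g(\eta z-su)\le r$ if and only if $s\ge\phi_r(z)$.*

*Proof.* The relative interior of a triangle in $\Omega$ contains a segment on which $g$ is strictly monotone. Take its midpoint as the origin, and normalize $g(0)=0$. Choose a short vector $u$ along this segment with $g(-u/2)<0<g(u/2)$. Choose a short vector $v$ in the plane of the triangle, independent of $u$. Then (a) holds for every $\eta\in(0,1/2]$, because $\eta z-su$ is the midpoint of $2\eta z\in\Omega$ and $-2su\in\Omega$.

Since $g$ is continuous at $\pm u/2$ and $\Omega$ is bounded, we can choose $r_0$ and $\eta$ such that
$$g(\eta z-u/2)<-2r_0\quad\text{and}\quad g(\eta z+u/2)>2r_0\quad\text{for all }z\in\Omega.$$
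The set defining $\phi_r(z)$ is then a closed interval that contains a neighborhood of $1/2$ and does not contain $-1/2$. This and the continuity of $g$ give everything except the convexity of $\phi_r$. That follows from the convexity of $\{g\le r\}$. $\square$

With $u$ as in Lemma 3.2, put $q(z):=d(z,\mathbb Ru)$, and choose $\ell\in X^*$ with $\|\ell\|=1$ and $\ell(u)=\|u\|$. Writing $z=su+w$ with $\|w\|=q(z)$, we get $\|z\|\le|\ell(z)|+2q(z)$. Hence, for every $z\in X$,
$$q(z)\ge\tfrac14\|z\|\qquad\text{or}\qquad|\ell(z)|\ge\tfrac12\|z\|.\tag{3.3}$$
The function $\ell^2$ is convex and $2$-Lipschitz on $\Omega$, and $J_{\ell^2}(y_1,y_2)=\frac14\ell(y_1-y_2)^2$.

**Theorem 3.1.** *Assume that $\Omega$ carries a $1/p$-stable function, where $p>0$. Then $p\ge2$, and there are a convex $2/p$-Hölder function $F:\Omega\to\mathbb R$ and $c_*\in(0,1)$ such that, for all $x_1,x_2,y_1,y_2\in\Omega$,*
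$$\max_i\|x_i-y_i\|\le c_*\|y_1-y_2\|^p\ \Longrightarrow\ F(\bar x)\le\frac{F(y_1)+F(y_2)}2-c_*\|y_1-y_2\|^p.\tag{3.4}$$
*In particular, $F$ is strongly convex of order $p$ and is $1/p$-stable.*

*Proof.* A $1/p$-stable function with $p<1$ is also $1$-stable, so it suffices to consider $p\ge1$. Let $g$ be $1/p$-stable and let $c$ be as in Lemma 3.1(c). Apply Lemma 3.2 and put $\phi=\phi_0$. We proceed in three steps.

*Step 1.* With $c_1=c\eta^p$, we show that
$$\max_i\|x_i-y_i\|\le c_1q(y_1-y_2)^p\ \Longrightarrow\ \phi(\bar x)\le\frac{\phi(y_1)+\phi(y_2)}2-c_1q(y_1-y_2)^p.\tag{3.5}$$
Put $\sigma=c_1q(y_1-y_2)^p\le1/2$, and consider the points
$$y_i'=\eta y_i-\phi(y_i)u,\qquad x_i'=\eta x_i-(\phi(y_i)-\sigma)u.$$
They lie in $\Omega$, and $g(y_i')=0$. Since $\|u\|\le1/4$ and $\|y_1'-y_2'\|\ge\eta\,q(y_1-y_2)$, we have
$$\|x_i'-y_i'\|\le(\eta+\|u\|)\sigma\le\sigma\le c\|y_1'-y_2'\|^p.$$
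By (3.1), $g$ is nonpositive at the midpoint of $x_1'$ and $x_2'$. The definition of $\phi$ now gives (3.5).

*Step 2.* We show that the convex function
$$\Phi(z):=\frac12\int_{-1}^1\phi\Big(\frac{z+sv}2\Big)\,ds,\qquad z\in\Omega,$$
is $2/p$-Hölder. Let $z,z'\in\Omega$, and define $\tau\ge0$ by $\|z-z'\|=c_1q(v)^p\tau^p$. If $\tau>1/2$, then $\Phi(z')-\Phi(z)\le1\le4\tau^2$.

Let $\tau\le1/2$. The function $\chi(s)=\phi((z+sv)/2)$ is convex on $[-2,2]$ with values in $[-1/2,1/2]$. It is therefore $2$-Lipschitz on $[-3/2,3/2]$. For $|s|\le1$, apply (3.5) to
$$y_{1,2}=\frac{z+(s\pm\tau)v}2,\qquad x_{1,2}=\frac{z'+(s\pm\tau)v}2.$$
This gives $\phi((z'+sv)/2)\le\frac12\big(\chi(s+\tau)+\chi(s-\tau)\big)$. With $D(s)=\chi(s)-\chi(s-\tau)$, it follows that
$$\Phi(z')-\Phi(z)\le\frac14\int_{-1}^1\big(D(s+\tau)-D(s)\big)\,ds=\frac14\Big(\int_1^{1+\tau}D(s)\,ds-\int_{-1}^{-1+\tau}D(s)\,ds\Big)\le\tau^2.$$
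Since $z$ and $z'$ can be interchanged, $\Phi$ is $2/p$-Hölder.

By integration, $\Phi$ also satisfies (3.5) with $c_2=2^{-p}c_1$ in place of $c_1$. Taking $x_1=y_1=v$ and $x_2=y_2=-v$ shows that $\Phi$ is not constant. A function on a convex set that is Hölder with exponent greater than $1$ is constant. Hence $p\ge2$.

*Step 3.* Put $F=\Phi+\ell^2$. This function is convex and $m.(2/p)$-Hölder for some $m$. Choose $c_*>0$ with
$$3c_*\le4^{-p}c_2\quad\text{and}\quad c_*+mc_*^{2/p}\le\tfrac1{16}.$$
Let $t=\|y_1-y_2\|\le1$ and $\max_i\|x_i-y_i\|\le c_*t^p$. By (3.3), there are two cases.

*Case 1:* $q(y_1-y_2)\ge t/4$. Property (3.5) for $\Phi$, together with the convexity and Lipschitz continuity of $\ell^2$, gives
$$F(\bar x)-\frac{F(y_1)+F(y_2)}2\le-4^{-p}c_2t^p+2c_*t^p\le-c_*t^p.$$

*Case 2:* $|\ell(y_1-y_2)|\ge t/2$. Then $J_F(y_1,y_2)\ge t^2/16$ and $F(\bar x)\le F(\bar y)+mc_*^{2/p}t^2$. Hence
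$$F(\bar x)-\frac{F(y_1)+F(y_2)}2\le-c_*t^2\le-c_*t^p.$$

This proves (3.4). The choice $x_i=y_i$ gives strong convexity of order $p$, and Lemma 3.1 gives stability. $\square$

**Theorem 3.2.** (a) *$\Omega$ carries a $1/2$-stable function if and only if it carries a Lipschitz strongly convex function of order $2$.*

(b) *If $\Omega$ carries a $1/p$-stable function, then it carries Lipschitz strongly convex functions of every order greater than $p$. If, in addition, $\operatorname{int}\Omega\ne\emptyset$, then it carries one of order $p$.*

*Proof.* Part (a) follows from Theorem 3.1 with $p=2$ and the observation after Lemma 3.1.

For (b), take $F$ from Theorem 3.1 and add a constant so that $0\le F\le B$, where $B\ge1$. If $x_0\in\operatorname{int}\Omega$, then balls of a fixed radius around the points of $(x_0+\Omega)/2$ lie in $\Omega$. The bounded convex function $F$ is therefore Lipschitz on $(x_0+\Omega)/2$, and $z\mapsto F((x_0+z)/2)$ proves the last assertion. The general case takes two steps.

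*Step 1.* Fix $\tau\in(0,1]$ and put $k(r)=r+(r-\tau)_+$. Let $\mathcal D_\tau$ be the set of numbers $L\in\{1,2,4,\dots\}$ with $L\le B/\tau$. For $L\in\mathcal D_\tau$, the function
$$F_{\tau,L}(z):=\inf_{y\in\Omega}\Big\{\frac{F(y)}L+k(\|z-y\|)\Big\}$$
is convex and $2$-Lipschitz on $\Omega$, with values in $[0,B]$. We prove that
$$\|z_1-z_2\|\ge4\tau\ \Longrightarrow\ J_{F_{\tau,L}}(z_1,z_2)\ge\tfrac12c_*\tau^p\ \text{ for some }L\in\mathcal D_\tau.\tag{3.6}$$

For $r\ge0$, let $\psi_i(r)=\inf\{F(y)\mid y\in\Omega,\ \|y-z_i\|\le r\}$. Each $\psi_i$ is convex, continuous and nonincreasing, and
$$F_{\tau,L}(z_i)=\inf_{r\ge0}\Big\{\frac{\psi_i(r)}L+k(r)\Big\}.\tag{3.7}$$
Let $-b_i$ be a subgradient of $\psi_i$ at $\tau$. Then $0\le b_i\le B/\tau$, and we may assume $b_2\le b_1$. If $b_1<1$, take $L=1$. Otherwise, take $L\in\mathcal D_\tau$ with $L\le b_1<2L$.

In both cases $b_i\le2L$, so the infimum in (3.7) is attained at some $r_i\in[0,\tau]$. If $b_1\ge1$, we can take $r_1=\tau$, because $b_1/L\in[1,2]=\partial k(\tau)$. Thus $L=1$ or $r_1=\tau$.

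Given $\varepsilon>0$, choose $y_i\in\Omega$ with $\|y_i-z_i\|\le r_i$ and $F(y_i)\le\psi_i(r_i)+\varepsilon$. Then $\|y_1-y_2\|\ge2\tau$. Put $\sigma=c_*\tau^p\le\tau$. Move $y_i$ toward $z_i$ by the distance $\min\{\sigma,\|y_i-z_i\|\}$, and call the resulting point $x_i$. Then $\|x_i-z_i\|\le(r_i-\sigma)_+$, and (3.4) applies. Testing the definition of $F_{\tau,L}(\bar z)$ with $y=\bar x$, we obtain
$$F_{\tau,L}(\bar z)\le\frac1L\Big(\frac{\psi_1(r_1)+\psi_2(r_2)}2+\varepsilon-\sigma\Big)+\frac{(r_1-\sigma)_++(r_2-\sigma)_+}2.$$
Letting $\varepsilon\to0$ gives
$$J_{F_{\tau,L}}(z_1,z_2)\ge\frac\sigma L+\frac12\min\{r_1,\sigma\}\ge\frac\sigma2,$$
which is (3.6).

*Step 2.* Let $s>0$ and $\tau_j=2^{-j}$, and define
$$G=\sum_{j\ge1}\tau_j^s\sum_{L\in\mathcal D_{\tau_j}}F_{\tau_j,L}.$$
The inner sum has $O(j)$ terms, so $G$ is finite, convex and Lipschitz. If $\|z_1-z_2\|=t>0$, choose $j$ with $t/8<\tau_j\le t/4$. By (3.6), $J_G(z_1,z_2)\ge\frac12c_*(t/8)^{p+s}$. Hence $G$ is strongly convex of order $p+s$. $\square$

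For an admissible pair $(\beta,\delta)$, Theorem 3.2 yields Lipschitz strongly convex functions of every order greater than $\beta/\delta$. The next result lowers this threshold whenever $\delta<1$.

**Theorem 3.3.** *Assume that $(\beta,\delta)$ is admissible for $\Omega$. Then $\beta\ge2$, and $\Omega$ carries*

(a) *a $\delta$-Hölder strongly convex function of order $\beta$;*

(b) *a $(\delta+s)$-Hölder strongly convex function of order $\beta+s$, whenever $0<s<1-\delta$;*

(c) *Lipschitz strongly convex functions of every order greater than $\beta+1-\delta$.*

*Proof.* Let $g$ be $h.\beta$-strongly quasiconvex and $m.\delta$-Hölder, and apply Lemma 3.2.

*Step 1.* We prove (a). Let $T(t)=\max\{-r_0,\min\{t,r_0\}\}$. By Lemma 3.2(c) and Fubini's theorem,
$$\Psi(z):=\int_{-r_0}^{r_0}\phi_r(z)\,dr=\int_{-1/2}^{1/2}T\big(g(\eta z-su)\big)\,ds.$$
The first expression shows that $\Psi$ is convex, and the second shows that it is $\delta$-Hölder.

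Let $y_1,y_2\in\Omega$ and $\sigma=\min\{r_0,h\eta^\beta/4\}\,q(y_1-y_2)^\beta$. For $|r|\le r_0$, the value of $g$ at the midpoint of the two points $\eta y_i-\phi_r(y_i)u$ is at most $r-\sigma$. Therefore
$$\phi_{r-\sigma}(\bar y)\le\tfrac12\big(\phi_r(y_1)+\phi_r(y_2)\big).$$
Integration gives
$$J_\Psi(y_1,y_2)\ge\int_{-r_0}^{r_0}\big(\phi_{r-\sigma}(\bar y)-\phi_r(\bar y)\big)\,dr=\int_{r_0-\sigma}^{r_0}\big(\phi_{r-2r_0}(\bar y)-\phi_r(\bar y)\big)\,dr.$$
The values of $g$ at $\eta\bar y-\phi_{r-2r_0}(\bar y)u$ and $\eta\bar y-\phi_r(\bar y)u$ differ by $2r_0$. So the last integrand, which is nonnegative, is at least $(2r_0/m)^{1/\delta}/\|u\|$. Consequently, for some $c>0$,
$$J_\Psi(y_1,y_2)\ge c\,q(y_1-y_2)^\beta.\tag{3.8}$$

The convex function $s\mapsto\Psi(sv)$ has a second-order expansion at almost every point of $(-1,1)$. At such a point, (3.8) forces $\beta\ge2$. By (3.3) and (3.8), $F=\Psi+\ell^2$ is strongly convex of order $\beta$. It is also $\delta$-Hölder.

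*Step 2.* We prove (b) and (c). If $\delta=1$, then (b) is void, and (c) follows from (a) because $\Omega$ is bounded. Let $\delta<1$. Renaming the constants, assume that $F$ is $m.\delta$-Hölder and $J_F(y_1,y_2)\ge c\|y_1-y_2\|^\beta$. For $\tau\in(0,1]$, consider the convex function
$$F_\tau(z):=\inf_{y\in\Omega}\{F(y)+m\tau^{\delta-1}\|z-y\|\}.$$
If $\|z-y\|>\tau$, the expression in braces is at least $F(z)$. So the infimum may be restricted to $\|z-y\|\le\tau$, and $F-m\tau^\delta\le F_\tau\le F$. With $t=\|z_1-z_2\|$, we get
$$|F_\tau(z_1)-F_\tau(z_2)|\le\begin{cases}m\tau^{\delta-1}t,&t\le\tau,\\ 2mt^\delta,&t>\tau.\end{cases}$$
If $t\ge4\tau$, almost optimal points $y_i$ with $\|z_i-y_i\|\le\tau$ satisfy $\|y_1-y_2\|\ge t/2$. Testing $F_\tau(\bar z)$ with $\bar y$ gives $J_{F_\tau}(z_1,z_2)\ge c(t/2)^\beta$.

For $s>0$, put $G=\sum_{j\ge1}\tau_j^sF_{\tau_j}$, where $\tau_j=2^{-j}$. The term with $t/8<\tau_j\le t/4$ shows that $G$ is strongly convex of order $\beta+s$. Moreover,
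$$|G(z_1)-G(z_2)|\le mt\sum_{\tau_j\ge t}\tau_j^{s+\delta-1}+2mt^\delta\sum_{\tau_j<t}\tau_j^s.$$
The right-hand side is $O(t^{\delta+s})$ if $s<1-\delta$, and $O(t)$ if $s>1-\delta$. $\square$

We can now identify the optimal degree.

**Corollary 3.1.** *Let $\mathcal A$ be the set of pairs admissible for $\Omega$, and let $\mathcal B$ be the set of orders of Lipschitz strongly convex functions on $\Omega$. Then*
$$\kappa(\Omega)=\sup_{\beta\in\mathcal B}\frac1\beta=\sup_{(\beta,\delta)\in\mathcal A}\frac1{\beta+1-\delta}\le\frac12.$$
*If $(\beta,\delta)\in\mathcal A$ and $\delta<1$, then $\delta/\beta<\kappa(\Omega)$.*

*Proof.* The first equality follows from Theorem 3.2(b) and the observation after Lemma 3.1. The second follows from Theorem 3.3(c) and the inclusion $\mathcal B\times\{1\}\subset\mathcal A$. The bound $1/2$ is part of Theorem 3.1. For the last assertion, note that
$$\beta-\delta(\beta+1-\delta)=(1-\delta)(\beta-\delta)>0.\qquad\square$$

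**Remark 3.1.** Two relaxations are singled out in [1, Remark 3.2]: from strong convexity to strong quasiconvexity, and from Lipschitz to Hölder continuity. Both enlarge the class of objectives. By Theorem 3.3, they cover no new set $\Omega$ and give no better degree on a given set. Our theorems replace the objective by another one, so they do not improve the estimate of [1] for a given objective.

**Remark 3.2.** Consider a vector optimization problem with a continuous objective $G$, in the setting of [1]. For a nonzero $\xi$ in the dual cone, every minimizer of $\xi\circ G$ is a weak solution. Thus, if the weak solution sets satisfy (2.1), with the distance $\rho$, then $\xi\circ G$ is $\kappa$-stable, and Theorems 3.1 and 3.2 apply.

The first example computes the optimal degree for a family of compact sets.

**Example 3.1.** (bricks in $c_0$) Let $a_n>0$ with $a_n\to0$, and let
$$\Omega=\{x\in c_0\mid|x_n|\le a_n\text{ for all }n\}.$$
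We claim that, for $\beta\ge2$,
$$\beta\in\mathcal B\iff\sum_na_n^{\beta-1}<\infty.\tag{3.9}$$
If the series converges, then $F(x)=\sum_na_n^{\beta-2}x_n^2$ is convex and Lipschitz. Since $|x_n-y_n|\le2a_n$, we also have $J_F(x,y)\ge2^{-\beta}\|x-y\|^\beta$.

Conversely, let $F$ be $h.\beta$-strongly convex and $m$-Lipschitz. Restrict it to the first $N$ coordinates and average it over all changes of signs. Both properties are preserved. Let $\zeta$ be a subgradient of the resulting function at the interior point $x=(a_1/2,\dots,a_N/2)$, so that $\sum_n|\zeta_n|\le m$. Replacing the $n$th coordinate of $x$ by $0$ gives the midpoint of $x$ and its reflection. This lowers the value by at least $ha_n^\beta/4$, whence $\zeta_n\ge ha_n^{\beta-1}/2$. Thus $\sum_{n\le N}a_n^{\beta-1}\le2m/h$, which proves (3.9).

By Corollary 3.1,
$$\kappa(\Omega)=\frac1{\max\{2,1+\nu\}},\qquad\text{where }\nu=\inf\Big\{s>0\ \Big|\ \sum_na_n^s<\infty\Big\}.$$
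By Theorem 3.2(a), a $1/2$-stable objective exists if and only if $\sum_na_n<\infty$. For $a_n=1/\log(n+1)$, we have $\nu=\infty$, and no continuous objective is stable of any positive degree.

For $\beta\ge2$ and $a_n=(n\log^2(n+1))^{-1/(\beta-1)}$, the pair $(\beta,1)$ is admissible and $\kappa(\Omega)=1/\beta$. Hence the bound $\kappa(\Omega)\ge1/(\beta+1-\delta)$ is sharp when $\delta=1$.

**Example 3.2.** (the endpoint orders cannot be reached) Let $p>2$. Choose integers $n_j$ growing so fast that $t_j=n_j^{-1/(p-1)}$ satisfies
$$t_1\le\tfrac12,\qquad t_{j+1}\le\tfrac12t_j,\qquad\sum_{i>j}2^it_i^{1-2/p}\le t_j^{p-2}\quad(j\ge1).$$
Let $\Omega$ be the brick whose sequence $(a_n)$ consists of consecutive blocks, the $j$th having $n_j$ terms equal to $t_j$. Then $\sum_na_n^{\beta-1}=\sum_jt_j^{\beta-p}$. By (3.9), $\mathcal B=(p,\infty)$, and so $\kappa(\Omega)=1/p$. By Theorem 3.3(a), there is not even a Lipschitz strongly *quasi*convex function of order $p$ on $\Omega$.

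Let $Q_j(x)$ be the sum of the squares of the coordinates in block $j$. If $\|x-y\|\le r$, then
$$|Q_j(x)-Q_j(y)|\le2t_j^{2-p}\min\{r,t_j\}.\tag{3.10}$$

(i) *There is a $1/p$-stable objective on $\Omega$.* The function $g=\sum_j2^jt_j^{p-2}Q_j$ is continuous and strictly convex. By (3.10) and the inequality $\min\{r,t_i\}\le r^{2/p}t_i^{1-2/p}$, for every $j$ we have
$$|g(x)-g(y)|\le2^{j+2}r+2r^{2/p}t_j^{p-2}\quad\text{whenever }\|x-y\|\le r.$$
Let $x_1,x_2,y_1,y_2$ be points of $\Omega$, and suppose that $t=\|y_1-y_2\|>0$ is attained in block $j$. Then $t\le2t_j$ and $J_g(y_1,y_2)\ge\frac14\,2^jt_j^{p-2}t^2$. If $\max_i\|x_i-y_i\|\le ct^p$, then
$$g(\bar x)-g(\bar y)\le(2^pc+c^{2/p})\,2^jt_j^{p-2}t^2.$$
Thus (3.1) holds when $2^pc+c^{2/p}\le1/4$, and $g$ is $1/p$-stable by Lemma 3.1.

Consequently, the analogue of Theorem 3.2(a) fails for every $p>2$. Moreover, every admissible pair has $\delta/\beta<1/p$. For $\delta<1$ this is Corollary 3.1, and for $\delta=1$ it follows from Theorem 3.3(a). So the optimal degree of this set is attained, but it cannot be obtained from the estimate of [1].

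(ii) *The number $\beta+1-\delta$ is sharp.* Given $\beta\ge2$ and $0<\delta<1$, take $p=\beta+1-\delta>2$. As in Example 3.1, $F=\sum_jt_j^{\beta-2}Q_j$ is strongly convex of order $\beta$. By (3.10) and $t_{j+1}\le t_j/2$,
$$|F(x)-F(y)|\le2\sum_jt_j^{\delta-1}\min\{r,t_j\}=O(r^\delta),\qquad r=\|x-y\|.$$
Hence $(\beta,\delta)$ is admissible, $\kappa(\Omega)=1/(\beta+1-\delta)$, and the order $\beta+1-\delta$ cannot be included in Theorem 3.3(c).

**Example 3.3.** (the dimension assumption is essential) On $[0,1]$, the function $g(x)=x$ is $1$-stable and strongly quasiconvex of order $1$. This is the situation of [1, Example 3.1]. By Theorems 3.1 and 3.3, degrees above $1/2$ and admissible orders below $2$ occur only on sets contained in a line.

## 4. Concluding Remarks

On a bounded convex set of dimension at least two, every Hölder degree achieved in the sense of (2.1) by a continuous objective is also achieved by a strongly convex one. Lipschitz strongly convex objectives determine the optimal degree, and they attain the degree $1/2$ whenever any continuous objective does. For smaller degrees they may miss the endpoint.

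Theorem 3.3 applies to the constraint sets of the vector equilibrium problems in [1], since it uses only admissibility. Theorems 3.1 and 3.2 rely on the sublevel sets of a single objective. We do not claim a converse for general equilibrium bifunctions, or for multivalued solution maps measured in the Pompeiu–Hausdorff distance.
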